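# Near-Perfect Individual Welfare Guarantees in the Autobidding World with Weak or No Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

An autobidder with a return-on-ad-spend (ROAS) constraint can use her surplus from some auctions to overpay in others, and so drive out competitors who value those impressions more. Deng, Golrezaei, Jaillet, Liang and Mirrokni limit the harm to each advertiser with reserve prices derived from machine-learned (ML) advice. Their guarantee is informative only when the advice is accurate relative to the advertiser's market share.

We show that in equilibrium neither accuracy nor market share is needed. First, we give an anonymous, individually rational position auction that uses no advice. If every auction has more interested bidders than slots, it has a unique pure equilibrium, and welfare and revenue there are arbitrarily close to the optimal welfare. Every advertiser obtains a $1-\epsilon$ fraction of her efficient welfare when distinct values differ by a prescribed factor $\Delta>1$. For single slots, a variant removes this separation condition. Second, given advice of any accuracy $\beta>0$, we obtain the $1-\epsilon$ individual guarantee on all instances. Third, we prove that $\epsilon=0$ is impossible with imperfect advice. Decentralized bid updates converge to equilibrium in both position auctions, and the advice-free guarantee extends to utility maximizers and budgets.

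## 1. Introduction

Many online advertisers delegate bidding to an autobidder, which maximizes value subject to total spend not exceeding total value. This constraint is imposed across all auctions together. A large advertiser who wins cheap impressions can therefore afford to overpay for the few impressions on which a small advertiser depends. Total welfare barely changes, but the small advertiser loses everything.

Deng et al. (2022a) initiated the study of this loss at the level of one advertiser. They compare bidder $i$'s welfare $W_i$ with her welfare $\mathrm{OPT}_i$ in the efficient outcome. For VCG auctions with reserves set to $\beta$-accurate ML advice, they prove that a bidder with bid multiplier $\alpha_i>1$ obtains
$$\frac{W_i}{\mathrm{OPT}_i}\ \ge\ 1-\frac{1-\beta}{\alpha_i-1}\cdot\frac{\mathrm{OPT}_{-i}}{\mathrm{OPT}_i},$$
where $\mathrm{OPT}_{-i}$ is the efficient welfare of her competitors. They also prove a matching impossibility result for anonymous truthful auctions.

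For fixed $\alpha_i$ and $\beta<1$, this bound is vacuous for small advertisers. Even for total welfare, the guarantee $(1+\beta)/2$ of Balseiro et al. (2021) approaches one only as the advice becomes perfect. We therefore ask:

> *Can a platform that runs a separate auction for each query give every advertiser almost all of her efficient welfare, however small she is? How much must it know about values to do so?*

The answer is that it can, and that it needs to know very little. Our contributions are as follows.

**Pricing that removes cross-subsidies.** In Section 3 we show that if a bidder's cost has the same constant elasticity in every auction, her best response makes her cost per click equal to her value in each auction separately. She then has no surplus to spend against others.

**Individual welfare guarantees without advice.** In Section 4 we build a position auction with this property, in which the bids of losing advertisers do the work of accurate reserve prices. On instances with more interested bidders than slots, its price of anarchy is arbitrarily close to one and it protects each bidder individually (Theorems 4.1 and 4.5). The losers' values may be arbitrarily small.

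**Individual welfare guarantees with arbitrarily weak advice.** In Section 5 we treat all instances. For every $\beta>0$ and $\epsilon>0$, we give an auction in which every equilibrium has $W_i\ge(1-\epsilon)\mathrm{OPT}_i$ for all $i$, and revenue is at least $1-\epsilon$ times the optimal welfare (Theorem 5.1).

**Impossibility result.** In Section 6 we show that a format which lets an uncontested bidder reach her largest possible allocation cannot guarantee more than $1/N$ with $N$ bidders. In particular, the loss $\epsilon$ cannot be removed.

**Extensions.** In Section 7 we allow budgets and any mixture of value maximizers and utility maximizers.

Our guarantees concern pure Nash equilibria with unrestricted per-auction bids. This is a stronger behavioral assumption than those of Deng et al. (2022a), who allow any ROAS-feasible competing bids, and Balseiro et al. (2021), who allow any feasible undominated bids. We make no claim about mixed or Bayesian equilibria, or about bidders who anticipate their rivals' reactions.

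### 1.1. Related Works

**Autobidding and total welfare.** Second-price auctions guarantee half of the optimal welfare (Aggarwal et al. 2019). First-price auctions are efficient when bidders must bid uniformly (Deng et al. 2021). With unrestricted bids they guarantee $1/2$, and about $0.457$ if utility maximizers are also present (Liaw et al. 2022, Deng et al. 2022b). Randomization improves on $1/2$ for two bidders, but Mehta (2022) and Liaw et al. (2022) prove barriers at $1/2$ for many bidders. We explain after Theorem 4.1 and Proposition 5.3 why these barriers do not apply here.

Thang (2026) reports a payment rule for proportional allocation whose total-welfare price of anarchy tends to one as the number of bidders grows. We cite this from memory and have not checked its hypotheses. Our guarantees hold for each bidder, and already with two bidders. In second-price auctions, good equilibria are hard to compute and bidding dynamics can be chaotic (Anagnostides et al. 2026a,b).

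**Exploiting machine-learned advice.** With reserves and boosts, Balseiro et al. (2021) guarantee a $(1+\beta)/2$ fraction of optimal welfare, and a $\beta$ fraction of it as revenue. In equilibrium, Theorem 5.1 raises both fractions to $1-\epsilon$. We take from Deng et al. (2022a) the individual benchmark, the notion of separated values, and the observation that cheaply won auctions finance the harm to other bidders.

**Nash implementation.** Letting the other agents' messages set an agent's prices is an idea of Hurwicz (1979) and Walker (1981). That an arbitrarily small loss can greatly enlarge what is implementable is the theme of virtual implementation (Matsushima 1988, Abreu and Sen 1991). Johari and Tsitsiklis (2009) obtain efficient equilibria from scalar bids for quasi-linear agents, and premium auctions reward weak bidders for raising prices (Goeree and Offerman 2004). The difficulty here is that each auction sees only its own bids, while a bidder's willingness to pay depends on all the other auctions.

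## 2. Preliminaries

There are $N\ge2$ bidders and $M$ parallel position auctions. Auction $j$ has $L_j$ slots with click-through rates $1\ge\mu_j(1)\ge\dots\ge\mu_j(L_j)>0$, and $\mu_j(\ell)=0$ for $\ell>L_j$. Bidder $i$ has value per click $v_{i,j}\ge0$, and every auction has some positive value. We drop the index $j$ when discussing one auction.

An instance is *contested* if in each auction $j$ more than $L_j$ bidders have positive values. When all values are positive, this just says $N>L_j$.

### 2.1. A single position auction

An auction maps bids $b\in\mathbb R_+^N$, and its own advice if there is any, to a random assignment of slots and a cost per click $q_i(b)$ for each bidder. Slots may be left empty. We write $x_i(b)$ for bidder $i$'s expected clicks, so her expected payment is $q_ix_i$. A zero bid receives nothing and pays nothing. The auction is *individually rational* (IR) if $0\le q_i(b)\le b_i$ always holds.

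Let $f(m)=\sum_{\ell\le m}\mu(\ell)$. The achievable click vectors form the polymatroid
$$\mathcal X=\Big\{x\in\mathbb R_+^N:\ \sum_{i\in S}x_i\le f(|S|)\ \text{ for all } S\subseteq[N]\Big\}.$$
Indeed, its vertices are the greedy vectors (Edmonds 1970), and each of these assigns an initial segment of the slots to distinct bidders.

### 2.2. Autobidders' objectives and equilibria

Bidder $i$'s welfare and payment are $W_i=\sum_jv_{i,j}x_{i,j}$ and $P_i=\sum_jq_{i,j}x_{i,j}$. She chooses a bid in every auction to maximize $W_i$ subject to the ROAS constraint $P_i\le W_i$.

**Definition 2.1 (Equilibrium).** A bid profile is a *$\gamma$-equilibrium* if all ROAS constraints hold and no bidder has a deviation that satisfies her constraint and gives her welfare above $(1+\gamma)W_i$. An *equilibrium* is a $0$-equilibrium.

### 2.3. Efficient outcomes and individual welfare guarantees

Let $\mathrm{OPT}$ be the maximum total welfare. For $\Delta>1$, define
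$$\mathrm{OPT}_i=\sum_{j}v_{i,j}\,\mu_j\big(\#\{k:v_{k,j}\ge v_{i,j}\}\big),\qquad \mathrm{OPT}_i^\Delta=\sum_{j}v_{i,j}\,\mu_j\big(\#\{k:v_{k,j}>v_{i,j}/\Delta\}\big),$$
where the sums run over auctions with $v_{i,j}>0$. Thus $\mathrm{OPT}_i$ is bidder $i$'s efficient welfare when ties are broken against her, and $\mathrm{OPT}_i^\Delta$ also breaks near-ties against her.

Values are *$\Delta$-separated* if $v_{k,j}<v_{i,j}$ implies $v_{k,j}\le v_{i,j}/\Delta$. In that case $\mathrm{OPT}_i^\Delta=\mathrm{OPT}_i$.

**Definition 2.2 ($\delta$-approximate in equilibrium).** An auction format is *$\delta$-approximate* on an instance if an equilibrium exists and every equilibrium satisfies $W_i\ge\delta\,\mathrm{OPT}_i$ for all $i$.

**Definition 2.3 (ML advice).** Advice $(\underline v_{i,j})$ is *$\beta$-accurate*, for $\beta\in(0,1)$, if $\beta v_{i,j}\le\underline v_{i,j}\le v_{i,j}$ for all $i,j$.

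## 3. Removing cross-subsidies with constant-elasticity prices

### 3.1. Motivating Example

We adapt the example of Deng et al. (2022a). There are two single-slot auctions with click-through rate one. Let $H\ge\frac1{2(1-\beta)}$ and $0<\sigma\le\beta H$.

| | Auction 1 | Auction 2 |
|---|---|---|
| bidder 1 | $1$ | $\sigma$ |
| bidder 2 | $1/2$ | $H$ |

Run second-price auctions with reserves $\beta v_{i,j}$. If bidder 1 bids her values and bidder 2 bids four times hers, bidder 2 wins both slots and pays $1+\beta H\le\frac12+H$. This is an equilibrium in which bidder 1 gets nothing, however close $\beta$ is to one.

Now discard the advice, fix a large $p$, and in each auction use
$$x_i=\frac{b_i^{2p}}{b_1^{2p}+b_2^{2p}},\qquad q_i=b_{-i}\,x_i^{1/p}.$$
A likely winner pays about the second price, while an unlikely winner receives a discount. Lemma 3.1 below shows that equilibrium requires $q_{i,j}=v_{i,j}$. Since $q_1/q_2=b_1/b_2$, the bids in each auction are proportional to the values. Bidder 1 therefore wins auction 1 with probability $1/(1+4^{-p})$, whatever $H$ is.

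**Key takeaway from the example.** In auction 2, the discount makes it worthwhile for bidder 1 to bid about $H$, because her own cost per click is then only $\sigma$. Her bid acts as a nearly exact reserve price for bidder 2, although the platform knows nothing about $H$.

### 3.2. Best responses under constant elasticity

**Definition 3.1 (Elastic menu).** Fix $p>0$ and the competing bids. An auction offers a bidder a *$p$-elastic menu* $(h,X)$, with $h>0$, if:

- the click quantities she can obtain form an interval $X$ containing $0$;
- for each $x\in X$, the minimum payment for $x$ clicks is attained and equals $hx^{1+1/p}$.

**Lemma 3.1 (No cross-subsidies).** *Suppose a bidder with values $(v_j)$ faces $p$-elastic menus $(h_j,X_j)$ with the same $p$ in every auction. Let $x_j^\circ=(v_j/h_j)^p$, and suppose each $X_j$ either contains $x_j^\circ$ or has no largest element. Then her bids are a best response if and only if, in every auction $j$, she receives $x_j^\circ$ clicks and pays $v_jx_j^\circ$.*

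*Proof.* On $[0,\infty)$, the function $(1+\frac1p)v_jx-h_jx^{1+1/p}$ has the unique maximizer $x_j^\circ$, with maximum $v_jx_j^\circ/p$. So if she receives $x_j$ clicks and pays $P_j$, then
$$D_j:=\tfrac1p v_jx_j^\circ-\big(1+\tfrac1p\big)v_jx_j+P_j\ \ge\ 0, \tag{1}$$
with equality exactly when $(x_j,P_j)=(x_j^\circ,v_jx_j^\circ)$. Let $W$ and $P$ be her total welfare and payment, and let $W^\circ=\sum_jv_jx_j^\circ$. If $P\le W$, summing (1) gives
$$0\le\sum_jD_j\le\frac{W^\circ-W}{p}. \tag{2}$$
Bids with all $D_j=0$ are feasible and attain $W^\circ$, so they are a best response.

Conversely, consider feasible bids with some $D_j>0$. Then $W<W^\circ$. For small $t>0$, the quantity $(1-t)x_j+tx_j^\circ$ lies in $X_j$ for every $j$. These quantities have total value $(1-t)W+tW^\circ>W$. By convexity, they can be bought for at most $(1-t)P+tW^\circ$, which does not exceed their value. So the original bids are not a best response. ∎

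## 4. Individual welfare guarantees without advice

We need an auction whose menus are elastic and whose allocation follows the order of the costs per click. Fix $\epsilon\in(0,1)$, $\Delta>1$ and
$$p\ \ge\ \max\Big\{1,\ \frac{3\ln(N^2/\epsilon)}{\ln\Delta}\Big\}. \tag{3}$$
The same $p$ is used in all auctions. Write $b_{(m)}$ for the $m$th highest bid, or $0$ if there is none.

**Definition 4.1 (Discount auction).** In an auction with $L$ slots, let $\Lambda=(L+1)p^2$.

- **Ranking.** Each bidder with $b_i>0$ draws an independent exponential variable of rate $b_i^\Lambda$. Positions are assigned in increasing order of the draws. Let $G_i(b)$ be the expected click-through rate of bidder $i$'s position, with $G_i=0$ if $b_i=0$.
- **Display.** Bidder $i$ keeps her position with probability
$$\lambda_i(b)=\begin{cases}1,&b_i\ge b_{(L)},\\[2pt] \Big[\dfrac{b_i}{b_{(L)}}\Big(\dfrac{b_{(L+1)}}{b_{(L)}}\Big)^{L}\Big]^p,&b_i<b_{(L)}.\end{cases}$$
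Otherwise the position stays empty. Thus $x_i=\lambda_iG_i$.
- **Payment.** Her cost per click is
$$q_i(b)=b_i\,\Pi(b)\,G_i(b)^{1/p},\qquad \Pi(b)=\prod_{m=1}^L\frac{b_{(L+1)}}{b_{(m)}},$$
with $\Pi(b)=0$ if $b_{(L+1)}=0$.

The ranking is the Plackett–Luce model (Plackett 1975). For one slot it is the allocation rule of Liaw et al. (2023), who pair it with first-price payments. The discount auction is anonymous. It is IR because $\Pi\le1$ and $G_i\le1$.

**Theorem 4.1 (Individual welfare without advice).** *On every contested instance, parallel discount auctions have exactly one equilibrium. In it, $q_{i,j}=v_{i,j}$ for all $i,j$, and*
$$W_i\ge(1-\epsilon)\,\mathrm{OPT}_i^\Delta\ \text{ for every } i,\qquad \sum_iP_i=\sum_iW_i\ge\frac{1-\epsilon}{\Delta^2}\,\mathrm{OPT}.$$
*In particular, they are $(1-\epsilon)$-approximate when values are $\Delta$-separated.*

The platform may choose $\epsilon$ and $\Delta-1$ as small as it likes. The bounds do not depend on market shares, the number of auctions or the range of values. The bound on total welfare needs no separation.

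The impossibility results of Mehta (2022) and Deng et al. (2022a) concern truthful auctions, and this auction is not truthful. The barrier of Liaw et al. (2022) concerns $\gamma$-equilibria with $\gamma>0$, and assumes that prices are nondecreasing in every bid. Here a trailing bidder's price falls when the leader bids more.

The theorem does rely on trailing bidders optimizing even when their stakes are very small. The auction of Section 5 is more robust in this respect.

### 4.1. Proof for Theorem 4.1

We use three properties of the ranking.

- **(G1)** $G_i$ is unchanged when all bids are scaled by a positive constant. It is nondecreasing in $b_i$ and nonincreasing in each other bid.
- **(G2)** For $t\ge1$, $G_i(tb_i,b_{-i})\le t^\Lambda G_i(b)$.
- **(G3)** If $b_i=tb_k>0$ with $t\ge1$, then $1\le G_i(b)/G_k(b)\le t^{2\Lambda}$.

For (G1), write the draws as $E_i/b_i^\Lambda$ with standard exponentials $E_i$. For (G2), multiplying a rate by $t^\Lambda$ multiplies the exponential density by at most $t^\Lambda$ at every point.

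For (G3), let $b'$ be $b$ with coordinates $i$ and $k$ exchanged, so that $G_k(b)=G_i(b')$. The lower bound follows from (G1). The profile $tb$ has $i$th coordinate $t^2b_i'$ and is at least $b'$ in every other coordinate. Hence
$$G_i(b)=G_i(tb)\le G_i(t^2b_i',b_{-i}')\le t^{2\Lambda}G_k(b).$$

**Lemma 4.2 (Menus are elastic).** *A bidder facing at least $L$ positive competing bids has a $p$-elastic menu $(h_i,X_i)$ in which $X_i$ has no largest element. Moreover, $q_i=h_ix_i^{1/p}$ for every bid.*

*Proof.* Let $c_1\ge c_2\ge\cdots$ be the competing bids, and set $h_i=c_L^L/\prod_{m<L}c_m>0$.

If $b_i\ge c_L$, the top $L$ bids are $b_i,c_1,\dots,c_{L-1}$, and $b_{(L+1)}=c_L$. So $b_i\Pi=h_i$ and $\lambda_i=1$. If $b_i<c_L$, the top $L$ bids are $c_1,\dots,c_L$, so
$$b_i\Pi=h_i\cdot\frac{b_i}{c_L}\Big(\frac{b_{(L+1)}}{c_L}\Big)^L=h_i\lambda_i^{1/p}.$$
In both cases $q_i=h_i(\lambda_iG_i)^{1/p}=h_ix_i^{1/p}$.

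As functions of $b_i$, both $\lambda_i$ and $G_i$ are continuous, nondecreasing, zero at $0$ and positive elsewhere. Also $G_i$ is strictly increasing: with positive probability, a given increase of the bid moves her from last place, which has no slot, to first place. So the range of $x_i$ is an interval containing $0$ with no largest element. ∎

**Lemma 4.3 (Prices determine bids).** *If $w\in\mathbb R_+^N$ has more than $L$ positive coordinates, there is exactly one $b$ with $q(b)=w$. For a fixed support of $w$, this $b$ is continuous in $w$.*

*Proof.* Any solution has $\Pi(b)>0$, and hence the same support as $w$. We restrict attention to that support. Fix $0<\eta\le p/(p+\Lambda)$ and define
$$\Phi_i(s)=(1-\eta)s_i+\eta\ln w_i-\frac\eta p\ln G_i(e^s), \tag{4}$$
where $e^s$ is taken coordinatewise. By (G1) and (G2), $\Phi_i$ is nondecreasing in every coordinate, and
$$\Phi(s+a\mathbf 1)=\Phi(s)+(1-\eta)a\mathbf 1\qquad\text{for all }a\in\mathbb R.$$
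As in Blackwell (1965), apply $\Phi$ to $s\le s'+\|s-s'\|_\infty\mathbf 1$ and to the symmetric inequality. This shows that $\Phi$ is a $(1-\eta)$-contraction in the maximum norm.

Its unique fixed point $u$ is the unique solution of
$$e^{u_i}G_i(e^u)^{1/p}=w_i\qquad\text{for all } i.$$
By contraction, $u$ is $1$-Lipschitz in $\ln w$. Since $G$ is scale-invariant, $q(b)=w$ holds exactly when $\Pi(b)\,b=e^u$. Since $\Pi$ is also scale-invariant, this holds exactly when $b=e^u/\Pi(e^u)$. ∎

**Lemma 4.4 (Allocations follow prices).** *At any profile with more than $L$ positive bids, every bidder with $b_i>0$ has*
$$x_i\ge(1-\epsilon)\,\mu\big(\#\{k:q_k>q_i/\Delta\}\big).$$
*Furthermore, $\sum_iq_ix_i\ge(1-\epsilon)\Delta^{-2}\sum_{\ell\le L}\mu(\ell)\,q_{(\ell)}$, where $q_{(\ell)}$ is the $\ell$th highest cost per click.*

*Proof.* Let $y_i=b_i^\Lambda$ and $\theta=\Delta^{-p/3}$. By (3), $\theta\le\epsilon/N^2$. If $b_i=tb_k>0$ with $t\ge1$, then (G3) and $\Lambda\ge p$ give
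$$t\le q_i/q_k\le t^{1+2\Lambda/p}\le t^{3\Lambda/p}.$$
So bids and costs per click have the same order, and
$$q_k\le q_i/\Delta\quad\Longrightarrow\quad y_k\le\theta y_i. \tag{5}$$

Bidder $k$ is ranked ahead of bidder $i$ with probability $y_k/(y_i+y_k)$. Let $\mathcal E$ be the event that this happens for no pair with $y_k\le\theta y_i$. A union bound gives $\mathbb P(\mathcal E)\ge1-\epsilon$.

For the first claim, let $\ell=\#\{k:q_k>q_i/\Delta\}$. We may assume $\ell\le L$. At most $\ell$ bids are at least $b_i$, so $\lambda_i=1$. By (5), on $\mathcal E$ bidder $i$ has position at most $\ell$. Hence $x_i\ge(1-\epsilon)\mu(\ell)$.

For the second claim, suppose $\mathcal E$ occurs and bidder $k$ has position $\ell\le L$. One of the $\ell$ highest bidders is $k$ herself or is ranked behind her. Therefore $y_k>\theta y_{(\ell)}$, and (5) gives $q_k>q_{(\ell)}/\Delta$. If $b_k\ge b_{(L)}$, then $\lambda_k=1$. Otherwise $b_{(L+1)}\ge b_k$, so
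$$\lambda_k\ge(b_k/b_{(L)})^{(L+1)p}=(y_k/y_{(L)})^{1/p}\ge\theta^{1/p}\ge1/\Delta.$$
Thus on $\mathcal E$, position $\ell$ earns expected revenue $\mu(\ell)\lambda_kq_k\ge\mu(\ell)q_{(\ell)}/\Delta^2$. Summing over $\ell$ proves the claim. ∎

*Proof of Theorem 4.1.* In equilibrium, a bidder with $v_{i,j}>0$ bids positively in auction $j$. Suppose she does not. If fewer than $L$ rivals bid positively, any positive bid gives her free clicks. Otherwise, by Lemma 4.2, a small bid gives her clicks at a cost below $v_{i,j}$. Either deviation raises her welfare and preserves her ROAS constraint.

Since the instance is contested, every bidder in equilibrium faces at least $L$ positive competing bids in every auction. Lemmas 3.1 and 4.2 now give $q_{i,j}=v_{i,j}$ for all $i,j$. By Lemma 4.3, exactly one bid profile satisfies these equations. It has more than $L$ positive bids in each auction, so Lemmas 3.1 and 4.2 show that it is an equilibrium. Summing Lemma 4.4 over the auctions, with $q=v$, gives both bounds. ∎

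### 4.2. Removing separation in single-slot auctions

With one slot, a different rule also resolves near-ties correctly. Let $T=N/\epsilon$, $h_i=\max_{k\ne i}b_k$, and
$$\omega_i=b_i^p\max\Big\{1,\frac{b_i^p}{Th_i^p}\Big\},\qquad \pi_i=\frac{\omega_i}{\sum_k\omega_k},\qquad q_i=h_i\pi_i^{1/p}. \tag{6}$$
Bidder $i$ wins with probability $\pi_i$. A sole positive bidder wins for free.

**Theorem 4.5.** *With $p$ as in (3), the anonymous auction (6) is IR and $(1-\epsilon)$-approximate on every contested single-slot instance. In every equilibrium, revenue equals welfare and is at least $(1-\epsilon)\mathrm{OPT}/\Delta$.*

*Proof.* If $h_i>0$, then $\pi_i$ is continuous and strictly increasing in $b_i$, because raising $b_i$ raises $\omega_i$ and weakly lowers the other weights. The menu is therefore $p$-elastic with no largest element. As in Theorem 4.1, the equilibria are exactly the profiles with $q=v$.

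Order the bids as $b_1\ge b_2\ge\cdots$, with $b_2>0$. For $k\ge2$ we have $h_k=b_1$ and $\omega_k=b_k^p$. Hence
$$q=\frac{b_1}{(\sum_k\omega_k)^{1/p}}\,\big(\max\{b_2,T^{-1/p}b_1\},\ b_2,\ \dots,\ b_N\big). \tag{7}$$
The leading factor is at most one, which proves IR. It is also scale-invariant. So for $v_1\ge v_2\ge\cdots$, a suitable multiple of $(T^{1/p}v_1,v_2,\dots,v_N)$ has $q=v$, and an equilibrium exists.

Consider any equilibrium. If one bidder has strictly the highest value, (7) shows that she is the highest bidder and that $b_1^p>Tb_2^p$. She then wins with probability at least $1-N/T=1-\epsilon$. This proves the individual guarantee.

Finally, $h_1\le h_k$ gives $\pi_k\le\pi_k/\pi_1\le(v_k/v_1)^p$. So the winner's value is at least $v_1/\Delta$ with probability at least $1-N\Delta^{-p}\ge1-\epsilon$. ∎

### 4.3. Reaching the equilibrium with decentralized updates

A bidder needs no knowledge of her rivals to find the equilibrium of Theorem 4.1. It is enough for the platform to quote her own cost per click.

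**Proposition 4.6.** *In a contested discount auction, let the bidders with positive values start from arbitrary positive bids, while the others bid zero. Suppose the former simultaneously update*
$$b_i\leftarrow b_i\,\big(v_i/q_i(b)\big)^\eta$$
*with a common step $0<\eta\le p/(p+\Lambda)$. After $t$ rounds, their log-bids are within $O(t(1-\eta)^t)$ of equilibrium.*

The proof is in Appendix A.

## 5. Individual welfare guarantees with arbitrarily weak ML advice

An uncontested auction has no losing bidder to set the price. We now show that a rough estimate of the scale of values can take her place.

Given $\beta$-accurate advice, let $\bar v_i=\underline v_i/\beta$ when $\underline v_i>0$. Give each remaining bidder the largest of these numbers in that auction. Then $\bar v_i>0$, and
$$v_i\in\{0\}\cup[\beta\bar v_i,\bar v_i],\qquad \beta\bar v_i\le\max_kv_k. \tag{8}$$
We use only (8). It also holds with a common $\bar v$ and no personalized advice, if all positive values are known to lie in $[\beta\bar v,\bar v]$.

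**Definition 5.1 (Residual auction).** Fix $\epsilon\in(0,1)$. In this section, set
$$a=\frac\epsilon2,\qquad p=\min\Big\{1,\frac a{\ln(1/\beta)}\Big\},\qquad K=\frac{N\sum_k\bar v_k}{a\,\mu(1)}.$$

- **Payment.** Let $z(b)$ be the Euclidean projection of $b/K$ onto $\mathcal X$. The costs per click are $q(b)=b-Kz(b)$.
- **Allocation.** Define bidder $i$'s residual supply and capacity by
$$R_i=\max\Big\{0,\ \min_{S\subseteq[N]\setminus\{i\}}\Big(f(|S|+1)-\sum_{k\in S}\frac{b_k}K\Big)\Big\},\qquad A_i=(1-a)R_i+\frac{a\,\mu(1)}N.$$
She receives $x_i=A_i\min\{1,q_i/\bar v_i\}^p$ expected clicks.

The identity $b=q+Kz$ is Minty's (1962) parametrization of pairs of prices and allocations that are efficient at those prices. Each bid thereby encodes both a price and a quantity. Bidder $i$'s efficient quantity can then be read, almost exactly, from the other bids alone.

**Theorem 5.1 (Any advice suffices).** *For all $\beta,\epsilon\in(0,1)$, the residual auction is feasible and IR. It is $(1-\epsilon)$-approximate on every instance with $\beta$-accurate advice. More precisely, in every equilibrium and every auction, $q=v$ and $x\ge(1-\epsilon)z$ for some efficient click vector $z$. Consequently,*
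$$\sum_iP_i=\sum_iW_i\ge(1-\epsilon)\,\mathrm{OPT}.$$

### 5.1. Proof for Theorem 5.1

*Individual rationality.* The set $\mathcal X$ is downward closed in $\mathbb R_+^N$, so $0\le z\le b/K$. Hence $0\le q\le b$. The optimality condition for a projection gives, for $w\in\mathbb R_+^N$,
$$q(b)=w\quad\Longleftrightarrow\quad b=w+Kz\ \text{ for some } z\in\arg\max_{x\in\mathcal X}w\cdot x. \tag{9}$$

*Feasibility.* If $q_i=0$, then $x_i=0$. If $q_i>0$, then by (9) the coordinate $z_i$ cannot be increased within $\mathcal X$. So the constraint of some set $S\cup\{i\}$, with $i\notin S$, is tight:
$$z_i=f(|S|+1)-\sum_{k\in S}z_k\ \ge\ f(|S|+1)-\sum_{k\in S}b_k/K.$$
Thus $R_i\le z_i$. It follows that $x\le(1-a)z+a\frac{\mu(1)}N\mathbf 1$. The right side lies in $\mathcal X$, so $x\in\mathcal X$.

*Equilibria.* Fix the competing bids, and therefore $A_i>0$. As $b_i$ varies, $q_i$ is continuous, equals $0$ at $b_i=0$, and is at least $b_i-K\mu(1)$. So it takes every nonnegative value. The menu is thus $p$-elastic, with $h_i=\bar v_iA_i^{-1/p}$ and $X_i=[0,A_i]$. By (8), this interval contains $x_i^\circ=A_i(v_i/\bar v_i)^p$.

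By Lemma 3.1, bids are a best response exactly when $q_{i,j}=v_{i,j}$ in every auction. By (9), the equilibria are therefore the profiles with $b=v+Kz$ in each auction, where $z$ is efficient. In particular, equilibria exist.

*Welfare.* At any profile, and for any $S$ not containing $i$,
$$f(|S|+1)-\sum_{k\in S}\frac{b_k}K=f(|S|+1)-\sum_{k\in S}z_k-\sum_{k\in S}\frac{q_k}K\ \ge\ z_i-\frac{\sum_kq_k}K.$$
We have $\sum_kq_k\le\sum_k\bar v_k+\|q-v\|_1$ and $\sum_k\bar v_k/K=a\mu(1)/N$. Therefore
$$A_i\ \ge\ (1-a)z_i-\|q-v\|_1/K. \tag{10}$$

In equilibrium $q=v$. Also $\beta^p\ge e^{-a}\ge1-a$. Every bidder with $v_i>0$ thus receives
$$x_i\ge(1-a)^2z_i\ge(1-\epsilon)z_i.$$
Setting $z_i=0$ for bidders with zero value keeps $z$ efficient and gives $x\ge(1-\epsilon)z$.

It remains to compare $z$ with $\mathrm{OPT}_i$. Let $S_t=\{k:v_k\ge t\}$. Then
$$v\cdot z=\int_0^\infty\sum_{k\in S_t}z_k\,dt\ \le\ \int_0^\infty f(|S_t|)\,dt,$$
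and assigning slots in order of value attains the right side. So an efficient $z$ makes every $S_t$ with $t>0$ tight. Taking $t=v_i>0$ gives
$$z_i\ge f(|S_t|)-f(|S_t|-1)=\mu(|S_t|).$$
Summing over the auctions yields $W_i\ge(1-\epsilon)\mathrm{OPT}_i$. ∎

### 5.2. Convergence and approximate equilibria

The next two propositions are proved in Appendix B.

**Proposition 5.2.** *In a residual auction, let the bidders simultaneously update $b_i\leftarrow b_i+\eta_i(v_i-q_i(b))$, each with her own fixed step $\eta_i\in(0,1]$. From any initial bids, the bids converge to an equilibrium.*

**Proposition 5.3.** *For $\gamma>0$, every $\gamma$-equilibrium of parallel residual auctions satisfies*
$$(1+\gamma)\sum_iW_i\ \ge\ \Big(1-\epsilon-12N\sqrt{\gamma/(\epsilon p)}\Big)\mathrm{OPT}.$$

Since $1/p=\max\{1,2\ln(1/\beta)/\epsilon\}$, the precision needed for near-optimal total welfare depends only logarithmically on $1/\beta$.

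With one slot and a common $\bar v$, the price is $q_i=\min\{b_i,\tau\}$, where $\tau\ge0$ is the least number with $\sum_k(b_k-\tau)_+\le K\mu(1)$. The auction is then anonymous, allocations are monotone in one's own bid, and prices are unbounded and monotone in all bids. These are the assumptions of Liaw et al. (2022). So their barrier of $1/2$, which holds for every $\gamma>0$, fails once positive values are confined to a known range bounded away from zero and infinity.

## 6. Impossibility result: some supply must be withheld

The residual auction sometimes leaves a slot empty although only one bidder wants it. We show that this is essential.

Consider single-slot auctions with click-through rate one. An instance is *tie-free* if the positive values in each auction are distinct. A format is *saturating* if there is $\pi>0$ such that every tie-free instance has an equilibrium with the following property. Whenever exactly one bidder values an auction, she wins it with probability at least $\pi$, and no other bid of hers would win it with higher probability.

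**Theorem 6.1.** *Fix a saturating format, $\beta\in(0,1)$ and $\xi>0$. Some instance with $\beta$-accurate advice has an equilibrium in which a bidder with $\mathrm{OPT}_i>0$ obtains*
$$W_i\le(1/N+\xi)\,\mathrm{OPT}_i.$$
*If the format uses no advice, the same holds with $\mathrm{OPT}_i^\Delta$ for any $\Delta>1$.*

The theorem assumes neither truthfulness, anonymity nor monotonicity. It has two consequences.

First, no format is $1$-approximate on all instances with $\beta$-accurate advice. On tie-free instances $\sum_i\mathrm{OPT}_i=\mathrm{OPT}$, so such a format would be efficient there, and hence saturating with $\pi=1$. Together with Theorem 5.1, this shows that for every $\beta\in(0,1)$ the achievable guarantees are exactly those with $\delta<1$.

Second, consider an advice-free format that is scale-invariant, meaning that scaling all bids preserves the allocation and scales the payments. A sole positive bid wins with a fixed probability, at a price that can be made arbitrarily small. If this probability is zero, the format has no guarantee. Otherwise the format is saturating, provided it has equilibria in which bidders with zero value abstain. For such formats, Theorem 4.1 cannot extend to uncontested instances. We leave open whether some other advice-free format can handle them.

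*Proof of Theorem 6.1.* We use a monotonicity argument in the manner of Maskin (1999). Let $V=\xi/2$, and let $d\in(0,1/2)$ be small. There is one common auction, in which the bidders have distinct values $u_k\in(1-d,1]$. Each bidder also has a private auction that she alone values, at $V$. The advice is $\sqrt\beta$ times the value.

Take an equilibrium as in the definition of saturation. Let $x_k$ and $X_k\ge\pi$ be bidder $k$'s winning probabilities in the common auction and her private auction. Some bidder $i$ has $x_i\le1/N$. For every $k\ne i$, change her two values to
$$u'=1-d,\qquad V_k'=V+(u_k-u')\,x_k/X_k.$$
These changes are at most $d$ and $d/\pi$, so the original advice remains $\beta$-accurate if $d$ is small enough. For the advice-free claim, use $u'=(1-d)/\Delta$ instead.

At the same bids, every bidder has the same welfare and payment as before. We claim that these bids are still an equilibrium. Bidder $i$'s problem is unchanged. Suppose some $k\ne i$ has a feasible improving deviation, with winning probabilities $(x',X')$. Saturation gives $X'\le X_k$, so $x'>x_k$. The deviation's welfare under her old values, minus its welfare under her new values, is
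$$(u_k-u')\,(x'-x_kX'/X_k)\ \ge\ 0.$$
It was therefore feasible and improving in the original instance, a contradiction.

Bidder $i$ now has strictly the highest value in the common auction, by a factor above $\Delta$ in the advice-free case. Her benchmark is $u_i+V\ge1/2$, and her welfare is at most $u_i/N+V$. The ratio is at most $1/N+2V=1/N+\xi$. ∎

## 7. Extensions: utility maximizers and budgets

Now let bidder $i$ maximize $W_i-\rho_iP_i$ subject to $P_i\le W_i$ and $P_i\le B_i$. Here $\rho_i\in[0,1]$ and $B_i\in(0,\infty]$ are unknown to the platform. The case $\rho_i=1$ is a utility maximizer. Assume that each bidder has some positive value, and take $p$ as in (3).

**Theorem 7.1.** *On every contested instance, parallel discount auctions have an equilibrium. In every equilibrium, each bidder either spends her whole budget or obtains*
$$W_i\ge(1-\epsilon)\,\mathrm{OPT}_i^{\Delta(1+1/p)}.$$
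*If all budgets are infinite, welfare and revenue are both at least $\frac p{p+1}\cdot\frac{1-\epsilon}{\Delta^2}\,\mathrm{OPT}$.*

A bidder who spends her budget has $W_i\ge B_i$ by her ROAS constraint. The proof, in Appendix C, shows that each bidder's costs per click are a uniform multiple of her values. First-price pacing equilibria (Conitzer et al. 2022) impose this uniformity as a restriction, whereas here it is an exact best response.

## References

Abreu D, Sen A (1991) Virtual implementation in Nash equilibrium. *Econometrica* 59.

Aggarwal G, Badanidiyuru A, Mehta A (2019) Autobidding with constraints. *WINE*.

Anagnostides I, Gemp I, Piliouras G, Spendlove K (2026a) Tight inapproximability for welfare-maximizing autobidding equilibria. arXiv:2602.09110.

Anagnostides I, Gemp I, Piliouras G, Spendlove K (2026b) Chaos in autobidding auctions. arXiv:2602.09118.

Balseiro S, Deng Y, Mao J, Mirrokni V, Zuo S (2021) Robust auction design in the auto-bidding world. arXiv:2111.02468.

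Blackwell D (1965) Discounted dynamic programming. *Annals of Mathematical Statistics* 36.

Conitzer V, Kroer C, Panigrahi D, Schrijvers O, Stier-Moses N, Sodomka E, Wilkens C (2022) Pacing equilibrium in first price auction markets. *Management Science* 68.

Deng Y, Golrezaei N, Jaillet P, Liang JCN, Mirrokni V (2022a) Individual welfare guarantees in the autobidding world with machine-learned advice. arXiv:2209.04748.

Deng Y, Mao J, Mirrokni V, Zhang H, Zuo S (2022b) Efficiency of the first-price auction in the autobidding world. arXiv:2208.10650.

Deng Y, Mao J, Mirrokni V, Zuo S (2021) Towards efficient auctions in an auto-bidding world. arXiv:2103.13356.

Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*.

Goeree J, Offerman T (2004) The Amsterdam auction. *Econometrica* 72.

Hurwicz L (1979) Outcome functions yielding Walrasian and Lindahl allocations at Nash equilibrium points. *Review of Economic Studies* 46.

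Johari R, Tsitsiklis J (2009) Efficiency of scalar-parameterized mechanisms. *Operations Research* 57.

Liaw C, Mehta A, Perlroth A (2022) Efficiency of non-truthful auctions under auto-bidding. arXiv:2207.03630.

Liaw C, Mehta A, Zhu W (2023) Efficiency of non-truthful auctions in auto-bidding with budget constraints. arXiv:2310.09271.

Maskin E (1999) Nash equilibrium and welfare optimality. *Review of Economic Studies* 66.

Matsushima H (1988) A new approach to the implementation problem. *Journal of Economic Theory* 45.

Mehta A (2022) Auction design in an auto-bidding setting: Randomization improves efficiency beyond VCG. arXiv:2204.10956.

Minty G (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29.

Plackett R (1975) The analysis of permutations. *Applied Statistics* 24.

Thang NK (2026) Efficiency of proportional mechanisms in online auto-bidding advertising. Preprint.

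Walker M (1981) A simple incentive compatible scheme for attaining Lindahl allocations. *Econometrica* 49.

## Appendix A. Proof of Proposition 4.6

Let $s^t=\ln b^t$, and take $\Phi$ from (4) with $w=v$. The update is
$$s^{t+1}=\Phi(s^t)-\eta\ln\Pi(e^{s^t})\,\mathbf 1.$$
Define $u^0=s^0$ and $u^{t+1}=\Phi(u^t)$. The iterates $u^t$ approach the fixed point $u$ at rate $(1-\eta)^t$. By induction and scale invariance, $s^t=u^t+a_t\mathbf 1$, where
$$a_0=0,\qquad a_{t+1}=(1-\eta)a_t-\eta\ln\Pi(e^{u^t}).$$
Let $a^*=-\ln\Pi(e^u)$. The function $\ln\Pi(e^s)$ is $2L$-Lipschitz in the maximum norm, so
$$|a_{t+1}-a^*|\le(1-\eta)|a_t-a^*|+2L\eta(1-\eta)^t\|u^0-u\|_\infty.$$
Hence $s^t$ is within $O(t(1-\eta)^t)$ of $u+a^*\mathbf 1$. By the proof of Lemma 4.3, this is the vector of equilibrium log-bids. ∎

## Appendix B. Proofs for Section 5

### B.1. Proof of Proposition 5.2

Bids remain nonnegative because $q_i\le b_i$. Fix an equilibrium $b^*=v+Kz^*$, and let $g=q(b)-v$. By (9), $z(b)$ maximizes $q\cdot x$ and $z^*$ maximizes $v\cdot x$ over $\mathcal X$. Therefore
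$$g\cdot(b-b^*)=\|g\|_2^2+K\,(q-v)\cdot(z-z^*)\ \ge\ \|g\|_2^2.$$
One update thus decreases $\sum_i(b_i-b_i^*)^2/\eta_i$ by at least
$$2\|g\|_2^2-\sum_i\eta_ig_i^2\ \ge\ \|g\|_2^2.$$
So the bids are bounded and $g\to0$. By continuity of $q$, any limit point is an equilibrium. Taking that limit point as $b^*$, the monotonicity of the weighted distance shows that the whole sequence converges. ∎

### B.2. Proof of Proposition 5.3

Let $\xi=2\sqrt{\gamma/(ap)}$. We may assume $\xi\le1$, since otherwise the claimed lower bound is negative.

Define $D_{i,j}$ and $W_i^\circ$ as in Lemma 3.1. Each bidder can attain $W_i^\circ$, so $W_i^\circ\le(1+\gamma)W_i$. By (2),
$$\sum_{i,j}D_{i,j}\le\gamma\,\mathrm{OPT}/p.$$

We claim that in each auction,
$$\mu(1)\,|q_i-v_i|\ \le\ \xi\,\mu(1)\max_kv_k+\frac{4N}{a\xi}\,D_i. \tag{11}$$

Suppose first that $v_i>0$. Put $t=q_i/v_i$ and $\bar t=\bar v_i/v_i\ge1$. Then $D_i=v_ix_i^\circ\phi(t)$, where
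$$\phi(t)=\tfrac1p+\big(t-1-\tfrac1p\big)\min\{t,\bar t\}^p.$$
We have $\phi(1)=0$. The derivative is $(1+p)t^{p-1}(t-1)$ for $t<\bar t$, and $\bar t^{\,p}\ge1$ for $t>\bar t$. So $\phi$ decreases up to $1$ and increases afterwards. Since $p\le1$, we also have $|\phi'(t)|\ge\xi/2$ when $|t-1|\ge\xi$. Hence
$$\phi(t)\ge\tfrac\xi2\big(|t-1|-\xi\big).$$
Together with $x_i^\circ\ge\beta^pA_i\ge a\mu(1)/(2N)$, this gives (11).

Suppose next that $v_i=0$. Either $q_i\le\xi\beta\bar v_i\le\xi\max_kv_k$, or
$$D_i=q_ix_i\ge q_iA_i(\xi\beta)^p\ge q_i\,\xi a\mu(1)/(2N).$$
Again (11) holds.

Summing (11) over bidders and auctions gives
$$E:=\sum_j\mu_j(1)\,\|q_j-v_j\|_1\ \le\ \Big(N\xi+\frac{4N\gamma}{ap\xi}\Big)\mathrm{OPT}=2N\xi\,\mathrm{OPT}.$$

In one auction, let $z^*$ be efficient. Since $z(b)$ maximizes $q\cdot x$,
$$v\cdot(z^*-z)\le(v-q)\cdot(z^*-z)\le\mu(1)\|q-v\|_1.$$
By (10) and $\sum_iv_i/K\le\mu(1)$, it follows that
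$$\sum_iv_iA_i\ge(1-a)\,v\cdot z^*-2\mu(1)\|q-v\|_1.$$
Therefore
$$(1+\gamma)\sum_iW_i\ \ge\ \sum_iW_i^\circ\ \ge\ (1-a)\sum_{i,j}v_{i,j}A_{i,j}\ \ge\ (1-\epsilon)\mathrm{OPT}-2E.$$
Finally, $2E\le4N\xi\,\mathrm{OPT}\le12N\sqrt{\gamma/(\epsilon p)}\,\mathrm{OPT}$. ∎

## Appendix C. Proof of Theorem 7.1

*Participation.* In equilibrium, a bidder bids positively wherever her value is positive. The argument in Theorem 4.1 applies unless she faces an elastic menu and has exhausted her budget.

In that case she pays a positive amount in another auction, whose menu must also be elastic. She can buy $x$ new clicks for $O(x^{1+1/p})$ and keep her total payment fixed by giving up $O(x^{1+1/p})$ clicks in that other auction. For small $x$ her welfare increases, so the deviation is feasible and profitable. Hence Lemma 4.2 applies to all menus in equilibrium.

*Best responses.* Fix a bidder, and relax her problem by allowing any $x\in\mathbb R_+^M$ at cost $\sum_jh_jx_j^{1+1/p}$. For $\alpha>0$, the bundle $x_j^\alpha=(\alpha v_j/h_j)^p$ has value $\alpha^pW^\circ$ and cost $\alpha^{1+p}W^\circ$. Applying (1) with values $\alpha v_j$ shows that it is the unique cheapest bundle of that value.

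Her objective along these bundles is $(\alpha^p-\rho\alpha^{1+p})W^\circ$. Her constraints are $\alpha\le1$ and $\alpha^{1+p}W^\circ\le B$. So the unique relaxed optimum has
$$\alpha=\min\Big\{\bar\alpha,\ (B/W^\circ)^{1/(1+p)}\Big\},\qquad \bar\alpha=\min\Big\{1,\frac p{\rho(1+p)}\Big\}\ge\frac p{p+1},$$
with $\bar\alpha=1$ when $\rho=0$.

The relaxed problem has a concave objective and a convex feasible set. From any other attainable feasible bundle, a small step towards the optimum is therefore feasible and improving. It is also attainable, because no menu has a largest element. Thus the equilibria are exactly the profiles with
$$q_{i,j}=\alpha_iv_{i,j},\qquad \alpha_i=\min\{\bar\alpha_i,\ B_i/W_i\}\qquad\text{for all } i,j. \tag{12}$$

*Existence.* By Lemma 4.3, each positive vector $\alpha$ determines unique bids with $q_{i,j}=\alpha_iv_{i,j}$. The resulting welfare $W_i(\alpha)$ is continuous, positive and at most $V_i=\sum_jv_{i,j}$. The map $\alpha\mapsto(\min\{\bar\alpha_i,B_i/W_i(\alpha)\})_i$ therefore sends the box
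$$\prod_i\big[\min\{\bar\alpha_i,B_i/V_i\},\ \bar\alpha_i\big]$$
continuously into itself. By Brouwer's theorem it has a fixed point, which satisfies (12).

*Guarantees.* We have $P_i=\alpha_iW_i$. If $P_i<B_i$, then (12) gives $\alpha_i=\bar\alpha_i\ge p/(p+1)$. Since every $\alpha_k\le1$,
$$q_{k,j}>q_{i,j}/\Delta\quad\Longrightarrow\quad v_{k,j}>\frac{v_{i,j}}{\Delta(1+1/p)}.$$
The first part of Lemma 4.4 now gives the individual guarantee.

If all budgets are infinite, then $\frac p{p+1}v\le q\le v$. The second part of Lemma 4.4 gives the bound on revenue, and welfare is at least revenue. ∎
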